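# DEAD ENDS OF OPTIMAL TRAJECTORIES: EXACT COMPLEXITY AND MEASURABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dead end of an optimal control problem is a point that has an optimal trajectory but is not an intermediate point of one. For Borel data and a $G_\delta$ state constraint, the intermediate points form a $\Sigma^1_2$ set. We prove that this bound is exact: every $\Sigma^1_2$ subset of $[0,1]^d$ is an affine section of this set for one minimum-time problem, whose target is the origin and whose dynamics switches among finitely many polynomial vector fields with integer coefficients. In another such problem, the dead ends on a segment are precisely the nonconstructible reals. For minimum-time problems with finitely many continuous vector fields and a compact target, the assertion that the dead ends always form a Lebesgue measurable subset of the state space is equivalent to the measurability of all $\Sigma^1_2$ sets. It is therefore independent of ZFC, if ZFC is consistent. The constructions use no state constraints, but their velocity sets are not convex.

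2020 Mathematics Subject Classification: 49L20, 34A60, 03E15, 03E35.

**1. Introduction.** Our purpose is to find out how complicated the set of dead ends of an optimal control problem can be, and in particular whether it is measurable.

Mirică [17, Section 5] divides the set $\tilde Y_0$ of initial points that have an optimal trajectory into two parts. The "relative interior" $\tilde Y_0^-$ consists of the intermediate points of optimal trajectories, and it is there that he proves the strict viscosity solution property of the value function. The "relative boundary" $D=\tilde Y_0\setminus\tilde Y_0^-$ consists of the dead ends and plays the role of a cut locus.

For smooth Finsler-type data, the cut locus has locally finite $(n-1)$-dimensional measure [5, 12], although it need not be triangulable [7]. For analytic control systems, reachable sets may fail to be closed [19] or subanalytic [13]. Even so, the value function and the set $\tilde Y_0$ are measurable under very weak assumptions, by the theory in [3]. We show that the dead ends escape this theory. We know of no earlier result of this kind.

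The starting observation is that a point of $\tilde Y_0$ lies in $\tilde Y_0^-$ when *there is* a predecessor from which *there is no* shortcut. We show that a polynomial system can use both quantifiers at full strength. Uncountably many spirals merge at the point, and a shortcut from a given spiral exists exactly when an infinite sequence of Diophantine tests can be passed in finite time. A chattering mechanism disqualifies the unwanted predecessors.

For polynomial fields, the resulting pathology lies on an affine subspace. For continuous fields, we spread it over a set of positive Lebesgue measure.

Sections 2 and 3 prepare the tools from descriptive set theory and from differential inclusions. Section 4 gives the general upper bound. Section 5 contains the first main result, Theorem 5.1, on polynomial systems. Section 6 contains the second, Theorem 6.2, together with the independence statement. Section 7 describes the example involving the constructible reals.

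**2. Preliminary concepts and results from descriptive set theory.** A subset of a Polish space is *analytic* if it is a continuous image of a Borel set, *coanalytic* if its complement is analytic, and $\Sigma^1_2$ if it is a continuous image of a coanalytic set. Analytic sets are *universally measurable*, that is, measurable for the completion of every finite Borel measure [11]. The parameter-free ("lightface") versions of these classes will be called *effectively analytic* and *effectively* $\Sigma^1_2$. We write $\mathbb N=\{1,2,\dots\}$.

We use four known facts. For (A) and (B), see [18, Chapter 3], identifying the Baire space with the irrationals of an interval by continued fractions.

(A) The effectively analytic sets include those defined by polynomial inequalities with rational coefficients. They are closed under finite unions and intersections, computable substitutions, and existential quantification over integers and reals. Each such $A\subset\mathbb R^k$ is the projection of a set $G=\bigcap_jG_j\subset\mathbb R^k\times(0,1)$, where the $G_j$ decrease and each $G_j$ is a union of closed rational balls, listed by an algorithm uniformly in $j$.

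(B) Each effectively $\Sigma^1_2$ set $S\subset[0,1]^d$ has the form
$$S=\{y\in[0,1]^d;\ \exists\beta\in(1,2):(y,\beta)\notin B\},\tag{2.1}$$
with $B$ effectively analytic. There is an effectively $\Sigma^1_2$ set $\mathcal U\subset[0,1]^{1+d}$ whose sections $\mathcal U_\rho$, $\rho\in[0,1]$, are exactly the $\Sigma^1_2$ subsets of $[0,1]^d$.

(C) The statement

> (LM) every $\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable

is false in Gödel's constructible universe $L$ [10, Chapter 25]. It follows from Martin's axiom together with the negation of the continuum hypothesis [14]. Hence it is independent of ZFC, if ZFC is consistent. By the isomorphism theorem for measures [11, 17.41], (LM) implies that all $\Sigma^1_2$ subsets of $\mathbb R^n$ are universally measurable.

(D) Every recursively enumerable subset of $\mathbb N^q$ is the projection of the set of zeros in $\mathbb N^r$, for some $r\ge q$, of a polynomial with integer coefficients. This is the Davis–Putnam–Robinson–Matiyasevich theorem [15].

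Combining (A) and (D) gives the following normal form. This way of using the two facts is taken from Hanson [8].

**LEMMA 2.1.** *If $A\subset\mathbb R^k$ is effectively analytic, there is an integer polynomial $Q(\xi,\alpha,m)$ with the following property. A point $\xi$ belongs to $A$ if and only if, for some $\alpha\in\mathbb R$, the inequality $Q(\xi,\alpha,m)\ge0$ has solutions $m\in\mathbb N^r$ with $m_1$ arbitrarily large. Every such $\alpha$ lies in $(0,1)$.*

**PROOF.** Take $G$ as in (A). Consider the tuples $(m_1,m_2,m_3,m',m'')$, with $m',m''\in\mathbb N^{k+1}$, for which the closed ball of center $(m'-m'')/m_2$ and radius $m_3/m_2$ is listed for $G_{m_1}$. They form a recursively enumerable set. Let $\Delta(m)$ be a polynomial representing it as in (D), and put
$$Q=m_3^2\big(1-2\Delta(m)^2\big)-|m_2(\xi,\alpha)-m'+m''|^2 .$$
For $m\in\mathbb N^r$, we have $Q\ge0$ exactly when $\Delta(m)=0$ and $(\xi,\alpha)$ lies in the corresponding ball. Since the $G_j$ decrease, solutions with arbitrarily large $m_1$ exist exactly when $(\xi,\alpha)\in G$. □

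**3. Trajectories of guarded differential inclusions.** A *guarded inclusion* in $\mathbb R^N$ is a finite list of *modes*. Each mode consists of a constant velocity $v\in\mathbb Z^N$ and a *guard*, which is a finite system of polynomial equations with rational coefficients. A *run* is a Lipschitz arc $x(\cdot)$ such that, for almost every $t$, some mode has velocity $x'(t)$ and a guard satisfied by $x(t)$. The mode can be chosen measurably.

Two elementary properties of Lipschitz arcs will be used. First, the derivative of a Lipschitz function vanishes almost everywhere on each of its level sets.

Second, *pauses can be deleted*. Suppose that $x'=0$ almost everywhere outside a measurable set $J$, and let $\tau(t)=|J\cap[0,t]|$. Then $x=\hat x\circ\tau$ with $\hat x$ Lipschitz. The map $\tau$ sends null sets, and the complement of $J$, to null sets. Hence almost every $s$ equals $\tau(t)$ for some $t\in J$ with $\hat x'(s)=x'(t)$. In particular, if $x$ obeys a guarded inclusion almost everywhere on $J$, then $\hat x$ is a run of duration $|J|$.

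Let $e_1,e_2,e_3$ be the standard basis of $\mathbb R^3$, with indices taken modulo 3. For $\kappa\in\{1,2\}$, let $T_\kappa$ be the guarded inclusion
$$w'=e_{i+1}-\kappa e_i,\qquad\text{guard }w_{i+2}=0,\qquad i=1,2,3.\tag{3.1}$$
Put $\ell(w)=w_1+w_2+w_3$. Along a run, $\ell(w)'=1-\kappa$.

Runs stay in the union of the coordinate planes. This union equals $\Gamma\cup(-\Gamma)\cup I\cup O$, where
$$\Gamma=\{w\ge0;\ w_1w_2w_3=0\},$$
$$I=\bigcup_i\{w_i>0>w_{i+1},\ w_{i+2}=0\},\qquad O=\bigcup_i\{w_i<0<w_{i+1},\ w_{i+2}=0\}.$$
For $a>0$, the velocity (3.1) leads from $ae_i$ to $\kappa^{-1}ae_{i+1}$ in time $a/\kappa$. Joining these segments gives one *polygonal run* from each point of $\Gamma\setminus\{0\}$. For $\kappa=1$ it goes around a triangle. For $\kappa=2$ it is a spiral, which reaches the origin from $w$ in time $\ell(w)$.

**LEMMA 3.1.** (i) *A run of $T_\kappa$ can neither enter $I$ nor leave $O$.*

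(ii) *A run that starts in $\Gamma\setminus\{0\}$ and does not end in $O$ coincides with the polygonal run as long as it has not reached the origin.*

(iii) *Let $a\ge0$ and $T>0$. Then $T_1$ has a run of duration $T$ from $ae_1$ to $ae_1$ if and only if $a>0$ and $T/(3a)\in\mathbb N$.*

**PROOF.** In each open quadrant of a coordinate plane only one velocity is allowed. The quadrants forming $I$ are invariant under backward motion with that velocity, and those forming $O$ are invariant under forward motion. This proves (i).

For (ii), only the behavior at a point $ae_i$, $a>0$, needs attention. Every velocity has two nonzero coordinates, so a run spends zero time on the axes. Four quadrants border the half-axis through $ae_i$. In two of them the velocity points toward the half-axis, so they cannot be entered from it. In the other two it points away, so a run that enters them cannot return to the half-axis while it remains near $ae_i$. Thus the run leaves $ae_i$ at once, into one of these last two quadrants. One of them lies in $O$ and is excluded by (i). The other contains the next side of the polygonal run.

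For $a>0$, (iii) follows from (ii), because the triangle has period $3a$. For $a=0$, (i) confines the run to $\Gamma\cup(-\Gamma)$. Since $\ell(w)\equiv0$, this forces $w\equiv0$, which is not a run. □

Statement (iii) is an exact test for integrality. We now perform it infinitely many times.

**THEOREM 3.2.** *Let $A\subset\mathbb R^k$ be effectively analytic. There is a guarded inclusion in a variable $\mu=(c,\dots)$, with $c\in\mathbb R^3$ and with guards depending polynomially on a parameter $\xi\in\mathbb R^k$, such that $\ell(c)'=-1$ in every mode and the following hold for $\mu^0=(e_1,0,\dots,0)$.*

(i) *If a run starting at $\mu^0$ ends with $c=0$, then its duration is $1$ and $\xi\in A$.*

(ii) *If $\xi\in A$, there is such a run with $|\mu(1)|_\infty\le1$.*

**PROOF.** Take $Q$ from Lemma 2.1. The variables are
$$c\in\mathbb R^3,\qquad \alpha\in\mathbb R,\qquad w^1,\dots,w^r\in\mathbb R^3,\qquad \sigma_0,\dots,\sigma_{r+1}\in\mathbb R.$$
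Put $\lambda=(c_2+2c_3)/6$ and $a_j=\ell(w^j)$, and define the polynomials
$$R_0=(a_1\cdots a_r)^{\deg Q}\,Q\Big(\xi,\alpha,\frac\lambda{a_1},\dots,\frac\lambda{a_r}\Big),\qquad R_j=a_j\ \ (1\le j\le r),\qquad R_{r+1}=\lambda^2-a_1 .$$

The modes come in three types. In type $i$, we have $c'=e_{i+1}-2e_i$, and the guard includes $c_{i+2}=0$. Velocities not mentioned below are zero.

- In types 1 and 3, the coordinates $w^j_1$ and $\sigma_j$ have arbitrary velocities in $\{-1,0,1\}$. The guard includes $w^j_2=w^j_3=0$ for all $j$.
- Each mode of type 1 has a second copy, with $\alpha'=2$ and the additional guard $c_1+2c_2=1$.
- In type 2, each $w^j$ uses one of the three modes of $T_1$, together with its guard. The guard also includes
$$(1+R_j^2)\,\sigma_j^2=\lambda^2R_j,\qquad 0\le j\le r+1.\tag{3.2}$$

(i) The component $c$ is a run of $T_2$ from $e_1$ to $0$. By Lemma 3.1 it is the spiral, and its duration is $1$. Turn number $\nu=0,1,\dots$ of the spiral starts at $8^{-\nu}e_1$. Its three sides have durations
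$$6\lambda_\nu,\quad 3\lambda_\nu,\quad \tfrac32\lambda_\nu,\qquad\text{where }\lambda_\nu=8^{-\nu}/12.$$
Inside the $i$th side exactly one coordinate of $c$ vanishes, so only type $i$ is possible. On the first side of turn $\nu$ we have $c_1+2c_2=8^{-\nu}$. Hence $\alpha$ is constant for $t\ge1/2$.

On the second side of turn $\nu$, we have $\lambda=\lambda_\nu$, and $\alpha$ and the $a_j$ are constant. By (3.2), all $R_j$ are nonnegative. Each $w^j$ is a run of $T_1$ on this side. It starts and ends at $a_je_1$, by continuity and the guards of the adjacent sides. Lemma 3.1(iii) now gives
$$a_j>0,\qquad m_j:=\lambda_\nu/a_j\in\mathbb N.$$
The inequalities $R_0\ge0$ and $R_{r+1}\ge0$ become $Q(\xi,\alpha,m)\ge0$ and $m_1\ge1/\lambda_\nu$. This holds for every $\nu$ with the same $\alpha$, so $\xi\in A$.

(ii) Choose $\alpha\in(0,1)$ as in Lemma 2.1 and, for each $\nu$, a solution $m$ with $m_1\ge1/\lambda_\nu$. The values
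$$a_j=\lambda_\nu/m_j,\qquad \sigma_j=\lambda_\nu\big(R_j/(1+R_j^2)\big)^{1/2}$$
lie in $[0,\lambda_\nu]$ and satisfy (3.2) with $\lambda=\lambda_\nu$.

Let $c$ follow the spiral, and set $\alpha$ during the very first side. On the first side of each turn, move $w^j_1$ and $\sigma_j$ from zero to the values above. On the second side, let $w^j$ go $m_j$ times around its triangle. On the third side, return $w^j_1$ and $\sigma_j$ to zero. The resulting Lipschitz arc extends to $t=1$, where only $\alpha$ is nonzero. □

**REMARK 3.3.** Asarin and Maler [1] and Bournez [4] used shrinking spirals of piecewise constant derivative systems to fit infinitely many computation steps into a finite time. They reached the arithmetical and hyperarithmetical sets, and we borrow this idea from them.

**4. Descriptive properties of the set of dead ends.** We adopt the setting of [17], with absolutely continuous trajectories. The data are disjoint sets $Y_0,Y_1\subset\mathbb R^n$, a multifunction $F$, and real functions $g$ and $g_0$. An absolutely continuous arc $x:[0,t_1]\to\mathbb R^n$, $t_1>0$, is *admissible* if
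$$x'\in F(x)\ \text{a.e.},\qquad x([0,t_1))\subset Y_0,\qquad x(t_1)\in Y_1,$$
and $g_0(x,x')$ is integrable. Its cost is
$$\mathcal C(x)=g(x(t_1))+\int_0^{t_1}g_0(x,x')\,dt.$$
For $y\in Y_0$, the value $W(y)$ is the infimum of the costs of the admissible arcs starting at $y$. An arc attaining this infimum is *optimal*.

The sets $\tilde Y_0$, $\tilde Y_0^-$ and $\tilde Y_1$ consist of the points $x(t)$ of optimal arcs with, respectively, $t=0$, $0<t<t_1$ and $t=t_1$. Tails of optimal arcs are optimal, so $\tilde Y_0^-\subset\tilde Y_0$. The set of dead ends is $D=\tilde Y_0\setminus\tilde Y_0^-$.

A *minimum-time problem* will always mean the case $g=0$, $g_0=1$, with $Y_1$ closed and $Y_0=\mathbb R^n\setminus Y_1$. Thus it has no state constraint. Along an optimal arc of such a problem,
$$W(x(t))=t_1-t.\tag{4.1}$$

**THEOREM 4.1.** *Assume that $Y_0$ is a $G_\delta$ set and that $Y_1$, $g$, $g_0$ and the graph of $F$ are Borel. Then:*

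(i) *$W$ and $\tilde Y_0$ are universally measurable;*

(ii) *$\tilde Y_0^-$ and $\tilde Y_1$ are $\Sigma^1_2$ sets;*

(iii) *if $W$ is Borel, then $\tilde Y_0^-$ and $\tilde Y_1$ are analytic, and $D$ is universally measurable.*

**PROOF.** Represent $x(t)=\chi(t/t_1)$ by the point $(t_1,\chi)$ of the Polish space $(0,\infty)\times W^{1,1}([0,1];\mathbb R^n)$. The integral $\int_0^{t_1}\phi(x,x')\,dt$ depends continuously on this point when $\phi$ is bounded and continuous. By the monotone class theorem, it is a Borel function for every Borel $\phi\ge0$. We apply this to $g_0^+$, to $g_0^-$, and to the indicator of the complement of the graph of $F$.

The complement of $Y_0$ is a countable union of closed sets $C_k$, and each condition $\chi([0,1-1/j])\cap C_k=\emptyset$ is open. Consequently, the admissible arcs form a Borel set $\mathcal A$, on which $\mathcal C$ is Borel.

The set $\mathcal E=\{(x(0),\mathcal C(x));\ x\in\mathcal A\}$ is analytic. So are the sets $\{y\in Y_0;\ W(y)<a\}$, and hence $W$ is universally measurable. The set $\tilde Y_0$ is the preimage of $\mathcal E$ under the universally measurable map $y\mapsto(y,W(y))$. This proves (i), by the argument of [3, Section 7.7].

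An admissible arc fails to be optimal if some admissible arc with the same initial point has smaller cost. This is an analytic condition, so the set $\mathcal O$ of optimal arcs is coanalytic. The sets $\tilde Y_1$ and $\tilde Y_0^-$ are continuous images of $\mathcal O$ and $\mathcal O\times(0,1)$, which proves (ii).

If $W$ is Borel, then $\mathcal O=\{x\in\mathcal A;\ \mathcal C(x)=W(x(0))\}$ is Borel, and (iii) follows. □

**REMARK 4.2.** Statement (iii) covers minimum-time problems in which $F$ is upper semicontinuous with compact convex values and affine growth. Indeed, $W$ is then lower semicontinuous by Filippov's compactness theorem [6]. In that setting the dead ends are always measurable.

**5. The main results.** We now show that Theorem 4.1(ii) cannot be improved, even for polynomial data.

**THEOREM 5.1.** *Let $S\subset[0,1]^d$ be effectively $\Sigma^1_2$. There are $n$ and finitely many polynomial vector fields $f_i$ on $\mathbb R^n$, with integer coefficients, having the following property. In the minimum-time problem with $F(X)=\{f_i(X)\}_i$ and $Y_1=\{0\}$, the points*
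$$X_y=(y,1,0,\dots,0),\qquad y\in[0,1]^d,$$
*satisfy:*

(i) *$X_y\in\tilde Y_0$ and $W(X_y)=7$;*

(ii) *$X_y$ is a dead end if and only if $y\notin S$.*

**PROOF.** *Construction.* Write $S$ as in (2.1), and put $b^*=(-4,2,0)$. Let $A\subset\mathbb R^d\times\mathbb R^3$ consist of the pairs $(y,b)$ that satisfy one of the following conditions:

- $b=b^*$;
- $b\in I$;
- $b=8^{-\nu}\beta e_1$ with $\nu\in\mathbb Z$ and $\beta\in[1,8)$, where $\beta\notin(1,2)$ or $(y,\beta)\in B$.

By (A), this set is effectively analytic. Apply Theorem 3.2 to it, with $\xi=(y,b)$.

In the variable $x=(y,\mu,b,\theta)\in\mathbb R^N$, where $\theta\in\mathbb R$, consider the following modes. Velocities not mentioned are zero.

| Family | Velocities | Guard |
|---|---|---|
| M1 | $b'=e_{i+1}-2e_i$, $\theta'\in\{-1,0,1\}$ | $b_{i+2}=0$ and $c=e_1$ |
| M2 | $\theta'=\pm1$ | none |
| M3 | $\mu'$ as in a mode of Theorem 3.2 | the guard of that mode, and $\theta=1$ |
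| M4 | any $x'\in\{-1,0,1\}^N$ | $c=0$ |
| M5 | any $x'\in\{-1,0,1\}^N$ with $\theta'\ne0$ | $\theta=0$ |
| M6 | $x'=0$ | $1=0$ |

For a mode with velocity $v$, let $P$ be the sum of the squares of its guard polynomials, after clearing denominators. In particular, $P=0$ for M2, $P=\theta^2$ for M5, and $P=1$ for M6. To this mode we associate the vector field
$$x'=v,\qquad z'=P(x)\tag{5.1}$$
in the variable $X=(x,z)\in\mathbb R^{N+1}$. These are the fields $f_i$.

The coordinate $z$ never decreases along a trajectory, and $x(\cdot)$ is a run on any interval where $z$ is constant. A run never uses M6. It uses M5 only on a null set, because $\theta'=0$ almost everywhere on $\{\theta=0\}$.

Fix $y\in[0,1]^d$ and write $[b,\theta]=(y,\mu^0,b,\theta,0)$. Thus $X_y=[0,0]$.

*Step 1: upper bounds.* We claim that
$$W([0,\theta])\le7\qquad\text{if }|\theta|\le1,\tag{5.2}$$
$$W([b,\theta])\le4\qquad\text{if }|\theta|\le1,\ |b|_\infty\le1,\ (y,b)\in A,\tag{5.3}$$
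$$W(X)\le4\qquad\text{if }|X-X_y|_\infty\le1,\ z<0.\tag{5.4}$$
In each case we exhibit a trajectory. If it meets the origin early, it is stopped there.

For (5.2), use M1 with $i=1$ for two units of time. This brings $b$ to $b^*$, and meanwhile we bring $\theta$ to $1$. Next use M3 for one unit of time to reach $c=0$, as in Theorem 3.2(ii). Finally, M4 brings all coordinates to zero in four units.

For (5.3), bring $\theta$ to $1$ by M2, in at most two units. Then use M3 for one unit and M4 for at most one unit.

For (5.4), bring $\theta$ to $0$ by M2, in at most one unit. Then use M5 for two units, moving the other coordinates of $x$ to zero while $\theta$ oscillates in $[-\varepsilon,\varepsilon]$ and ends at $0$. This increases $z$ by at most $2\varepsilon^2$, so $z$ stays negative if $\varepsilon$ is small. Finally, M6 brings $z$ to zero in at most one unit.

*Step 2: a lower bound.* We claim that every admissible trajectory from $[b^0,\theta^0]$ has duration at least
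$$\ell(b^0)-\ell(b^1)+1+|b^1|_\infty,\tag{5.5}$$
for some $b^1$ such that $(y,b^1)\in A$ and $b^1$ can be reached from $b^0$ by a run of $T_2$, possibly of duration zero.

Along such a trajectory $z\equiv0$, so $x(\cdot)$ is a run. At almost every time at which M4 is used, $c=0$ and therefore $c'=0$. Hence $\ell(c)$ has derivative $-1$ when M3 is used, and derivative $0$ otherwise. Let $t'$ be the last time at which $\ell(c)=1$, and let $t''>t'$ be the first time at which $c=0$. Put $b^1=b(t')$.

Before $t'$, only M1 and M2 are used. After deletion of pauses, $b$ is a run of $T_2$ from $b^0$ to $b^1$. This stage lasts at least $\ell(b^0)-\ell(b^1)$.

Between $t'$ and $t''$, we have $c\ne e_1$ and $c\ne0$, so only M2 and M3 are used. The parameter $(y,b^1)$ is constant. After deletion of pauses, $\mu$ is a run as in Theorem 3.2(i). Thus $(y,b^1)\in A$, and this stage lasts at least $1$.

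After $t''$, the nonincreasing function $\ell(c)$ remains zero, since it vanishes at the final time. So only M2 and M4 are used, and bringing $b$ to zero takes at least $|b^1|_\infty$. This proves (5.5).

Now take $b^0=0$. Then $b^1\notin I$ by Lemma 3.1(i), and $\ell(b^1)\le0$. The definition of $A$ leaves only $b^1=b^*$, for which (5.5) equals $7$. The trajectory used for (5.2) is therefore optimal from $X_y$. This proves (i).

*Step 3: if $y\in S$, then $X_y$ is not a dead end.* Choose $\beta\in(1,2)$ with $(y,\beta)\notin B$, and apply Step 2 with $b^0=\beta e_1$. Again $b^1\notin I$.

Suppose that $b^1$ lies on the open positive first half-axis. Then $\ell(b)>0$ along the run from $b^0$ to $b^1$, so this run avoids the origin. By Lemma 3.1(ii), $b^1=8^{-\nu}\beta e_1$ for some integer $\nu\ge0$. A positive number has only one representation as a power of $8$ times an element of $[1,8)$. Hence $(y,b^1)\notin A$, a contradiction.

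It follows that $b^1=b^*$, and so $W([\beta e_1,0])\ge\beta+7$. This bound is attained by following the spiral to $X_y$, using M1 with $\theta'=0$, and then continuing optimally. Thus $X_y\in\tilde Y_0^-$.

*Step 4: if $y\notin S$, then $X_y$ is a dead end.* Suppose otherwise. By (4.1), there is a trajectory $X(\cdot)$ on $[-\delta,0]$, $\delta>0$, such that
$$X(0)=X_y,\qquad W(X(-t))=7+t\quad(0\le t\le\delta).\tag{5.6}$$
Shrinking $\delta$, we may assume that $|X(-t)-X_y|_\infty<1$ throughout.

We have $z(-\delta)\le0$, and (5.4) excludes $z(-\delta)<0$. So $z\equiv0$, and $x(\cdot)$ is a run. Since $\theta\ne1$ and $c\ne0$, it uses only M1 and M2. Therefore $X(-t)=[b(-t),\theta(-t)]$.

If $b\equiv0$, then (5.2) contradicts (5.6). Otherwise, after deletion of pauses, $b$ is a run of $T_2$ of positive duration that ends at the origin. Its initial point has $\ell(b)>0$, so it is not in $-\Gamma$. By Lemma 3.1(i), it is not in $O$ either. Two cases remain.

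- The initial point lies in $I$. Then $(y,b(-\delta))\in A$.
- The initial point lies in $\Gamma\setminus\{0\}$. Then the run is a spiral, so it meets the open positive first half-axis. Since $y\notin S$, every point $b$ of that half-axis satisfies $(y,b)\in A$.

In both cases, (5.3) gives $W(X(-t))\le4$ for some $t$, contradicting (5.6). □

Applying Theorem 5.1 to the set $\mathcal U$ in (B), and using Theorem 4.1(ii), gives an exact description.

**COROLLARY 5.2.** *For each $d$ there is a single problem as in Theorem 5.1 such that $X_{(\rho,y)}\in\tilde Y_0$ for all $(\rho,y)\in[0,1]^{1+d}$, and the sets*
$$\{y\in[0,1]^d;\ X_{(\rho,y)}\in\tilde Y_0^-\},\qquad\rho\in[0,1],$$
*are exactly the $\Sigma^1_2$ subsets of $[0,1]^d$. No problem satisfying the assumptions of Theorem 4.1 has any other section of $\tilde Y_0^-$ by an affine cube.*

The same complexity occurs for the optimal terminal points, and for systems that switch among linear fields.

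**COROLLARY 5.3.** *Let $S$, $f_i$ and $X_y$ be as in Theorem 5.1.*

(i) *Enlarge the target to $Y_1=\{0\}\cup\{X_y;\ y\in[0,1]^d\}$, let $Y_0$ be its complement, and take $g_0=1$ and the linear terminal cost $g=7c_1$. Then $X_y\in\tilde Y_1$ if and only if $y\in S$.*

(ii) *There are strictly triangular integer matrices $A_i$ and a polynomial embedding $\iota$ such that the conclusions of Theorem 5.1 hold for the inclusion $\zeta'\in\{A_i\zeta\}_i$, the target $\{\iota(0)\}$ and the points $\iota(X_y)$.*

**PROOF.** (i) The new terminal cost equals the old minimum time on the new target. Stopping an old admissible arc when it first meets the new target does not increase its cost. Conversely, every new admissible arc extends to an old one of the same cost. So the value function is unchanged, and a new optimal arc ending at $X_y$ extends to an old optimal arc through $X_y$. This forces $y\in S$. If $y\in S$, the spiral of Step 3 is a new optimal arc ending at $X_y$.

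(ii) Let $q\ge1$ bound the degrees of the polynomials $P$ in (5.1). Let $\iota(x,z)$ list all monomials in $x$ of degree at most $q$, in order of degree, followed by $z$. Along $f_i$, the derivative of each entry is an integer combination of earlier entries. This defines $A_i$.

For each measurable choice of modes, (5.1) is globally solvable and the corresponding linear equation has unique solutions. Hence every trajectory of the linear inclusion that meets the image of $\iota$ is the image of a trajectory of (5.1). The two problems therefore have corresponding admissible arcs. □

**REMARK 5.4.** The fields of Theorem 5.1 satisfy all three regularity hypotheses of [17, Hypotheses 3.1–3.3], and those of Corollary 5.3(ii) also have affine growth. In the latter case, Remark 4.2 shows that convexifying the velocity sets always makes the dead ends measurable.

The use of an integrator to enforce constraints, and of chattering to exploit any slack in them, is classical; see [6]. For natural sets of the same complexity in another part of analysis, see [2].

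**6. Lebesgue measurability under continuity hypotheses.** The points $X_y$ form a null set of the state space. To obtain a set of positive measure, we place a copy of the problem on each leaf of a foliation that is not absolutely continuous.

The foliation is Katok's, in the form described by Milnor [16]. Its tangent field is a function of Takagi type, as in [9]. We include a proof because we also need unique integrability.

**LEMMA 6.1.** *There are a continuous function $u:\mathbb R^2\to\mathbb R$, a homeomorphism $(t,\eta)\mapsto(t,s(t,\eta))$ of $\mathbb R^2$, and a compact set $K_0$ of positive area with the following properties.*

(i) *For every absolutely continuous $t(\cdot)$, the absolutely continuous solutions of $\eta'=u(t,\eta)\,t'$ are exactly the functions $\eta(\cdot)$ along which $s(t,\eta)$ is constant.*

(ii) *The function $s$ is injective on $K_0$, and $s(K_0)\subset[0,1]$.*

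**PROOF.** For $p\in[1/3,2/3]$, subdivide $[0,1]$ repeatedly, cutting each interval in the ratio $p:(1-p)$. Intervals of generation $k\ge0$ have length at most $(2/3)^k$. Let $h_p$ be the increasing homeomorphism that maps the dyadic intervals onto the corresponding intervals of this subdivision, extended by the identity outside $[0,1]$. It is jointly continuous in $p$ and its argument.

On each interval $[\eta_0,\eta_1]$ of generation $k$, put
$$\Lambda_k(p,\eta)=\min\Big\{\frac{\eta-\eta_0}{p},\ \frac{\eta_1-\eta}{1-p}\Big\},$$
and put $\Lambda_k=0$ outside $[0,1]$. This function is continuous, is 3-Lipschitz in $\eta$, and takes values in $[0,(2/3)^k]$. Hence $V=\sum_k\Lambda_k$ is continuous, and for every $k$,
$$|V(p,\eta)-V(p,\bar\eta)|\le3k|\eta-\bar\eta|+3(2/3)^k.$$
Optimizing in $k$ shows that $V$ is log-Lipschitz in $\eta$, uniformly in $p$.

We claim that
$$\partial_ph_p(s)=V(p,h_p(s)).\tag{6.1}$$
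This is clear outside $(0,1)$. Suppose that it holds for the endpoints $\eta_0,\eta_1$ of an interval of generation $k$. The division point $\eta=(1-p)\eta_0+p\eta_1$ then satisfies
$$\partial_p\eta=(1-p)V(p,\eta_0)+pV(p,\eta_1)+(\eta_1-\eta_0).$$
The sum $\sum_{j<k}\Lambda_j$ is affine on the interval and agrees with $V$ at its endpoints. At the division point, $\Lambda_k=\eta_1-\eta_0$ and all later terms vanish. So the right-hand side equals $V(p,\eta)$. By induction, (6.1) holds for dyadic $s$. Passing to the limit in its integral form gives it for all $s$.

Now set
$$p(t)=\tfrac12+\tfrac16\tanh t,\qquad s(t,\eta)=h_{p(t)}^{-1}(\eta),\qquad u(t,\eta)=\frac{dp}{dt}(t)\,V(p(t),\eta).$$
Statement (i) follows from (6.1) and Osgood's uniqueness theorem, with the integrable factor $|t'|$.

For fixed $t$, and $\eta$ uniformly distributed on $[0,1]$, the binary digits of $s(t,\eta)$ are independent and equal $0$ with probability $p(t)$. By the strong law of large numbers and Fubini's theorem, the frequency of zeros in $s(t,\eta)$ equals $p(t)$ on a Borel subset of full measure of $\mathbb R\times[0,1]$. On this subset, $s$ determines $t$ and hence $\eta$. Any compact part of it with positive area can serve as $K_0$. □

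**THEOREM 6.2.** *Let $S\subset[0,1]$ be a $\Sigma^1_2$ set. There is a minimum-time problem in a Euclidean space, with finitely many continuous vector fields and a compact target, that has the following property. For some compact set $K$ of positive Lebesgue measure, and some continuous map $\gamma:K\to[0,1]$ carrying normalized Lebesgue measure on $K$ to Lebesgue measure,*
$$D\cap K=\gamma^{-1}([0,1]\setminus S).\tag{6.2}$$

**PROOF.** Take the polynomial problem in $\mathbb R^n$ given by Corollary 5.2 for $d=1$, and choose $\rho$ such that $X_{(\rho,y)}$ is a dead end exactly when $y\notin S$.

For $\zeta=(t_j,\eta_j)_{j=1}^n\in\mathbb R^{2n}$, write $\mathbf t(\zeta)=(t_j)_j$ and $\mathbf s(\zeta)=(s(t_j,\eta_j))_j$. The map $(\mathbf t,\mathbf s)$ is a homeomorphism of $\mathbb R^{2n}$.

Put $K=K_0^n$. For $\zeta\in K$, let $\gamma(\zeta)$ be the fraction of the volume of $K$ that lies in $\{t_1\le t_1(\zeta)\}$. Since hyperplanes are null, $\gamma$ is continuous and uniformly distributed.

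The map $\mathbf s$ is injective on the compact set $K$. By Tietze's theorem, there is a continuous $\psi:\mathbb R^n\to\mathbb R^n$ such that
$$\psi(\mathbf s(\zeta))=\mathbf t(\zeta)-X_{(\rho,\gamma(\zeta))}\qquad(\zeta\in K).$$
Put $\Phi=\mathbf t-\psi(\mathbf s)$. To each field $f_i$, with components $f_{ij}$, associate the continuous field
$$t_j'=f_{ij}(\Phi(\zeta)),\qquad \eta_j'=u(t_j,\eta_j)\,f_{ij}(\Phi(\zeta)),\qquad 1\le j\le n.$$
Take as target the compact set $\{\Phi=0,\ \mathbf s\in[0,1]^n\}$.

By Lemma 6.1(i), $\mathbf s$ is constant along every trajectory of the new inclusion. Hence $\Phi$ maps such a trajectory to a trajectory of the polynomial inclusion. Conversely, $\Phi$ is a bijection from each level set of $\mathbf s$ onto $\mathbb R^n$. By the same lemma, each trajectory of the polynomial inclusion lifts to a trajectory in that level set.

Thus, for $\mathbf s\in[0,1]^n$, the map $\Phi$ identifies the new problem on the level set with the polynomial problem, and it preserves durations. Since $\Phi(\zeta)=X_{(\rho,\gamma(\zeta))}$ on $K$, we obtain (6.2). □

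**COROLLARY 6.3.** *The following statements are equivalent. Each is therefore independent of ZFC, if ZFC is consistent.*

(a) *Every $\Sigma^1_2$ subset of $[0,1]$ is Lebesgue measurable.*

(b) *The set $D$ is universally measurable in every problem satisfying the assumptions of Theorem 4.1.*

(c) *The set $D$ is Lebesgue measurable in every minimum-time problem with finitely many continuous vector fields and a compact target.*

(d) *The set $D$ is universally measurable in the polynomial problem of Corollary 5.2 with $d=1$.*

**PROOF.** By (C) and Theorem 4.1, (a) implies (b). Clearly (b) implies (c) and (d). To deduce (a) from (d), use the length measure on each segment $\{X_{(\rho,y)};\ y\in[0,1]\}$.

Assume (c), and let $S\subset[0,1]$ be $\Sigma^1_2$. By (6.2), the sets $\gamma^{-1}(S)$ and $K\setminus\gamma^{-1}(S)$ are measurable. They contain $\sigma$-compact subsets whose union has full measure in $K$. The images of these subsets under $\gamma$ are $\sigma$-compact subsets of $S$ and of $[0,1]\setminus S$, with total measure $1$. Hence $S$ is measurable. □

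**REMARK 6.4.** The fields of Theorem 6.2 satisfy Hypotheses 3.1 and 3.3 of [17], but our construction gives no Lipschitz regularity. For locally Lipschitz or polynomial fields, we do not know whether $D$ can fail to be measurable for the Lebesgue measure of the whole state space.

**7. An illustrative example.** The set $S=[0,1]\cap L$ of constructible reals in the unit interval is effectively $\Sigma^1_2$ [10, Chapter 25].

**EXAMPLE 7.1.** Apply Theorem 5.1 to this set. The passage from a defining formula of $S$ to the fields $f_i$ is algorithmic, so it yields one definite list of integer polynomials. We have not written this list out or estimated its dimension. For the problem of steering the system to the origin in minimum time, ZFC proves the following.

> For every $y\in[0,1]$, the minimum time from $(y,1,0,\dots,0)$ is attained and equals $7$. This point is a dead end if and only if $y$ is not constructible.

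Let $E$ be the segment formed by these points. If ZFC is consistent, then so is each of the following three situations; see [10] for the forcing facts used.

1. *No point of $E$ is a dead end.* This holds in $L$.

2. *All but countably many points of $E$ are dead ends.* This holds after collapsing $\omega_1^L$ to a countable ordinal over $L$.

3. *The dead ends in $E$ have inner length $0$ and outer length $1$.* This holds after adding a random real to $L$. The constructible reals then retain full outer measure. They form a proper subgroup of $\mathbb R$, so they have inner measure zero by Steinhaus's theorem.

By Corollary 5.3(i), the same alternatives occur for the terminal points. For a Bolza problem with polynomial data whose target consists of a segment and one further point, ZFC cannot decide whether every point of the segment is the end of an optimal trajectory.

## REFERENCES

[1] E. Asarin and O. Maler, *Achilles and the tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci. **57** (1998), 389–398.

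[2] H. Becker, S. Kahane, and A. Louveau, *Some complete $\Sigma^1_2$ sets in harmonic analysis*, Trans. Amer. Math. Soc. **339** (1993), 323–336.

[3] D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.

[4] O. Bournez, *Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy*, Theoret. Comput. Sci. **210** (1999), 21–71.

[5] M. Castelpietra and L. Rifford, *Regularity properties of the distance functions to conjugate and cut loci for viscosity solutions of Hamilton-Jacobi equations and applications in Riemannian geometry*, ESAIM Control Optim. Calc. Var. **16** (2010), 695–718.

[6] L. Cesari, *Optimization—Theory and Applications*, Springer, New York, 1983.

[7] H. Gluck and D. Singer, *Scattering of geodesic fields, I*, Ann. of Math. **108** (1978), 347–372.

[8] J. E. Hanson, *Any function I can actually write down is measurable, right?*, arXiv:2501.02693.

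[9] M. Hata and M. Yamaguti, *The Takagi function and its generalization*, Japan J. Appl. Math. **1** (1984), 183–199.

[10] T. Jech, *Set Theory*, 3rd ed., Springer, Berlin, 2003.

[11] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[12] Y. Y. Li and L. Nirenberg, *The distance function to the boundary, Finsler geometry, and the singular set of viscosity solutions of some Hamilton-Jacobi equations*, Comm. Pure Appl. Math. **58** (2005), 85–146.

[13] S. Łojasiewicz Jr. and H. J. Sussmann, *Some examples of reachable sets and optimal cost functions that fail to be subanalytic*, SIAM J. Control Optim. **23** (1985), 584–598.

[14] D. A. Martin and R. M. Solovay, *Internal Cohen extensions*, Ann. Math. Logic **2** (1970), 143–178.

[15] Yu. V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.

[16] J. Milnor, *Fubini foiled: Katok's paradoxical example in measure theory*, Math. Intelligencer **19** (1997), no. 2, 30–32.

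[17] Ș. Mirică, *Monotonicity and differential properties of the value functions in optimal control*, Int. J. Math. Math. Sci. (2004).

[18] Y. N. Moschovakis, *Descriptive Set Theory*, 2nd ed., American Mathematical Society, Providence, 2009.

[19] H. J. Sussmann, *The "bang-bang" problem for certain control systems in GL(n,R)*, SIAM J. Control **10** (1972), 470–476.
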